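# Nesterov Acceleration for Nonlinear Ill-Posed Problems: Beyond Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear ill-posed equations are often solved by Landweber iteration, which is gradient descent on the squared residual with early stopping. Nesterov's momentum makes this method much faster in experiments. However, it has been open whether the accelerated method converges under the tangential cone condition, the hypothesis on which Landweber theory rests. We settle this question in both directions. If the derivative of the operator is Lipschitz, the unmodified method with the discrepancy principle converges locally in norm. At noise level $\delta$ it stops after $o(\delta^{-1})$ steps, compared with the $O(\delta^{-2})$ bound for Landweber iteration. Under the usual source and range conditions, it attains the optimal error order with the square root of Landweber's iteration bound. For every modulus of continuity weaker than Lipschitz, we construct an operator that satisfies the cone condition and makes the method diverge. The positive results parallel the semi-smoothness and drift analysis developed for federated averaging.

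## 1 Introduction

Parameter identification and many imaging tasks lead to an equation $F(x)=y$ between Hilbert spaces, where $F$ is nonlinear and has no continuous inverse. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. The basic first-order solver is Landweber iteration. Hanke, Neubauer and Scherzer [HNS95] proved that it is a *regularization method*: if it is stopped when the residual reaches the noise level, its output converges to a solution as $\delta\to0$. Their main hypothesis is the tangential cone condition.

Landweber iteration is slow, and Nesterov's momentum [Nes83] can be added at almost no cost. Jin [Jin16] proposed this for ill-posed problems, and large numerical speed-ups have been reported [Jin16, HR17].

**Yet** the theory covers only linear operators [Neu17, Kin21], locally convex losses [HR18], and modified methods that restrict the momentum [HR17, ZWJ19, Jin25]. The following question has remained open since [Jin16, HR17]:

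> *Is Nesterov's method a regularization method under the tangential cone condition?*

There are two challenges: 1) the loss need not be convex near a solution, and 2) the gradient is evaluated at an extrapolated point, with momentum tending to one, so small violations of convexity can accumulate.

Our approach parallels the analysis of federated averaging by Li, Song, Tao and Zhang [LSTZ22]. They allow error terms proportional to the square root of the loss, and absorb the *local drift* of the gradient evaluation points into the progress of one round. Gradient descent needs only their semi-smoothness and gradient bounds, while the method with drift also uses a condition on differences of gradients. The same division occurs here. The cone condition gives semi-smoothness, and extrapolation acts as local drift. We identify the additional condition that controls this drift and show that it cannot be weakened.

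**Our Contributions.**

- With a Lipschitz derivative, Nesterov's method converges locally in norm and is a regularization method (Theorem 4.3). We cover the classical momentum $(k-1)/(k+2)$, with the same cone and stopping constants as [HNS95].
- Under a source condition of order $\nu\le1/2$, the error is $O(\delta^{2\nu/(2\nu+1)})$ after $O(\delta^{-1/(2\nu+1)})$ steps (Theorem 4.4). To our knowledge, this was known for Nesterov's method only for linear operators.
- The cone condition alone is insufficient, even if the derivative is Hölder continuous of every order below one (Theorem 4.6).

**Organization.** Section 2 reviews earlier work and Section 3 defines the setting. Section 4 explains the assumptions and states the results. Section 5 sketches the argument. Section 6 proves convergence, Section 7 constructs the counterexample, and Section 8 concludes.

## 2 Related Work

**Iterative regularization.** Landweber iteration stops after $O(\delta^{-2})$ steps. Under source and range conditions, it has error $O(\delta^{2\nu/(2\nu+1)})$ after $O(\delta^{-2/(2\nu+1)})$ steps [HNS95]. For linear operators, Neubauer [Neu17] and Kindermann [Kin21] obtained accelerated rates for Nesterov's method by spectral arguments.

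For nonlinear operators, Hubmer and Ramlau [HR17] analyzed two-point gradient methods under the cone condition. Their analysis ties the momentum to the current residual, does not cover Nesterov's schedule, and yields Landweber's iteration bound. Later variants also choose the momentum adaptively [ZWJ19, Jin25]. The work [HR18] keeps Nesterov's schedule, but assumes a locally convex loss and proves weak convergence.

**Convergence of momentum methods.** Our energy belongs to the family developed for convex objectives in [SBC16, AP16]. That a flatness inequality gives this energy additional decrease is known from [AADR21]. Star-convex objectives can be accelerated using line searches [HSS20], and bounds on negative curvature allow acceleration under strong growth conditions [HADR24, GW25]. Such growth conditions fail for ill-posed problems.

Relative gradient errors are known to harm acceleration [VKK+25, VG26]. Our counterexample realizes such errors as the exact gradients of a fixed loss.

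**Semi-smoothness.** This notion was introduced for ReLU networks in [AZLS19] and combined with drift bounds in [LSTZ22]. We use the notion from these papers, but none of their theorems.

## 3 Preliminary

**Notations.** Let $\mathcal X,\mathcal Y$ be real Hilbert spaces. Fix $x^\dagger$ with $F(x^\dagger)=y$, and let $B$ be the open ball of radius $\rho\in(0,\infty]$ around it. A *solution* is a point $x^*\in B$ with $F(x^*)=y$.

**Problem formulation.** The operator $F:B\to\mathcal Y$ is Fréchet differentiable. The loss and its gradient are
$$L(x)=\tfrac12\|F(x)-y^\delta\|^2,\qquad \nabla L(x)=F'(x)^*(F(x)-y^\delta).$$

**Algorithm.** Fix $\alpha\ge3$ and a starting point $x_1=x_0$. For $k\ge1$, Nesterov's method computes
$$z_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=z_k-\nabla L(z_k),\qquad \beta_k=\frac{k-1}{k+\alpha-1}.\tag{1}$$
A constant step size is absorbed by rescaling $F$. For $\delta>0$, the *discrepancy principle* returns $z_{k_*}$, where
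$$k_*=\min\{k\ge1:\|F(z_k)-y^\delta\|\le\tau\delta\}.$$
For $\delta=0$ we never stop, and set $k_*=\infty$. We write $R=\|x_1-x^\dagger\|$.

**Assumption 3.1.** For all $u,x\in B$:

- **(A1)** Scaling: $\|F'(x)\|\le1$.
- **(A2)** Tangential cone condition, with $\eta<1/2$:
$$\|F(u)-F(x)-F'(x)(u-x)\|\le\eta\|F(u)-F(x)\|.$$
- **(A3)** Lipschitz derivative: $\|F'(u)-F'(x)\|\le M\|u-x\|$.

As in [HNS95], we take $\tau>2(1+\eta)/(1-2\eta)$. Equivalently,
$$\theta:=1-\eta-\frac{1+\eta}{\tau}>\frac12.$$
We will use the following consequence of (A2):
$$\|F'(x)(u-x)\|\le\tfrac32\|F(u)-F(x)\|.\tag{2}$$

## 4 Framework Going Beyond Convexity

### 4.1 Smoothness property

Expanding the square gives
$$\begin{aligned}
&L(u)-L(z)-\langle\nabla L(z),u-z\rangle\\
&\quad=\tfrac12\|F(u)-F(z)\|^2+\langle F(z)-y^\delta,\;F(u)-F(z)-F'(z)(u-z)\rangle.
\end{aligned}\tag{3}$$
Under (A1) and (A2), the right side is at most
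$$\tfrac12\|u-z\|^2+\sqrt2\,\eta\,\|u-z\|\,L(z)^{1/2}.$$
Thus $L$ is semi-smooth in the sense of [LSTZ22].

### 4.2 No critical point

By (A1), $\|\nabla L\|^2\le2L$. This is the upper half of the no-critical-point property in [LSTZ22]. The lower half fails for ill-posed problems, and we replace it by an estimate from [HNS95].

**Lemma 4.1.** Let $x^*$ be a solution, $z\in B$ and $r=F(z)-y^\delta$. If $\|r\|\ge\tau\delta$, then
$$\langle\nabla L(z),z-x^*\rangle\ge\theta\|r\|^2.$$

*Proof.* By (A2), $\|F'(z)(z-x^*)-r\|\le\eta(\|r\|+\delta)+\delta\le(1-\theta)\|r\|$. Take the inner product with $r$. ∎

### 4.3 Lipschitz property

Assumption (A3) makes the error in (3) quadratic in the displacement, while keeping the factor $L^{1/2}$.

**Lemma 4.2.** For $u,z\in B$ and $r=F(z)-y^\delta$,
$$-M\|r\|\|u-z\|^2\le 2L(u)-2L(z)-2\langle\nabla L(z),u-z\rangle\le(1+M\|r\|)\|u-z\|^2.$$

*Proof.* In (3), the Taylor remainder has norm at most $\frac M2\|u-z\|^2$, and $\|F(u)-F(z)\|\le\|u-z\|$. ∎

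### 4.4 Our results

**Theorem 4.3 (Main result).** Let Assumption 3.1 hold. There are $c,C>0$, depending only on $\alpha,\eta,\tau$, such that if $R\le c\min\{\rho,1/M\}$, then the iterates stay in $B$ and the following hold.

1. For $\delta=0$, both $x_k$ and $z_k$ converge in norm to a solution $\bar x$, and $\|F(z_k)-y\|=o(1/k)$.
2. For $\delta>0$, we have $k_*\le1+CR/\delta$.
3. Consider any sequence of data with positive noise levels $\delta\to0$. Then $\delta k_*\to0$, and every subsequence of the outputs has a further subsequence that converges in norm to a solution.

The whole sequence of outputs converges to $\bar x$ if no exact-data iterate $z_k$ is a solution. It converges to $x^\dagger$ if $x_1-x^\dagger\perp\ker F'(x^\dagger)$ and $\ker F'(x^\dagger)\subseteq\ker F'(x)$ for all $x\in B$.

For rates we add the source and range conditions used for Landweber iteration in [HNS95].

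**Theorem 4.4 (Rates).** In the setting of Theorem 4.3, put $A=F'(x^\dagger)$ and let $0<\nu\le1/2$. Suppose that $x_1-x^\dagger=(A^*A)^\nu w$ for some $w$, and that
$$F'(x)=Q_xA,\qquad\|Q_x-I\|\le M\|x-x^\dagger\|\qquad(x\in B)$$
for bounded linear operators $Q_x$. Let $\alpha>(1+2\nu)(1+1/\theta)$, and allow $c$ to depend on $\nu$. Then, as $\delta\to0$,
$$\|z_{k_*}-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big),\qquad k_*=O\big(\delta^{-1/(2\nu+1)}\big).$$

This error order is optimal already for linear operators. The choice $\alpha=6$ covers every $\nu\le1/2$. All the nonlinearity assumptions follow from one standard condition.

**Corollary 4.5.** Suppose that near $x^\dagger$ we have (A1) and
$$F'(u)=Q(u,x)F'(x),\qquad\|Q(u,x)-I\|\le M\|u-x\|.$$
For $\alpha\ge3$, $\tau>2$ and sufficiently small $R$, the conclusions of Theorem 4.3 hold. Those of Theorem 4.4 hold under its source condition if $\alpha>(1+2\nu)\frac{2\tau-1}{\tau-1}$.

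Finally, no weaker modulus of continuity can replace (A3).

**Theorem 4.6 (Sharpness).** Let $\alpha\ge3$ and $0<\eta<1/2$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a Fréchet differentiable $F:\ell^2\to\ell^2$, vanishing only at $0$, that satisfies (A1), (A2) and
$$\|F'(u)-F'(x)\|\le\omega(\|u-x\|)$$
everywhere, and has the following property for $y=0$. There are starting points arbitrarily close to $0$ from which the exact-data iterates are unbounded. From these points, for every $\tau>0$, the discrepancy principle with $y^\delta=0$ returns $\|z_{k_*}\|\to\infty$ along a sequence $\delta\to0$.

## 5 Proof Sketch

### 5.1 Momentum-free case (simplified)

For a Landweber step $x^+=x-\nabla L(x)$ taken before stopping, Lemma 4.1 gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-(2\theta-1)\|F(x)-y^\delta\|^2.$$
Summation gives the bound $O(\delta^{-2})$. There is no drift, and (A3) is not needed.

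### 5.2 Accelerated case, Theorem 4.3

**Bounding the drift.** Write $v_k=x_k-x_{k-1}$. We use an energy comparable to $\|x_k-x^*\|^2+k^2\|v_k\|^2+k^2L(x_k)$. While it is $O(R^2)$, both the drift $\|z_k-x_k\|$ and $L(z_k)^{1/2}$ are $O(R/k)$.

**Bounding the cost of drift.** Comparing the losses at $x_k$ and $z_k$ through Lemma 4.2 adds an error of order
$$k^2\cdot M L(z_k)^{1/2}\cdot\|v_k\|^2=O(MR)\cdot k\|v_k\|^2.$$

**Choosing parameters.** Because $\theta>1/2$, the energy can be chosen to decrease by a multiple of $k\|v_k\|^2$, even for $\alpha=3$. This absorbs the error when $MR$ is small.

## 6 Proof of Our Convergence Results

### 6.1 The energy

Take $\nu=0$ for Theorem 4.3. In both theorems, we can then fix $q>2\nu$ and $\theta'\in(1/2,\theta)$ with $\alpha>(1+q)(1+1/\theta')$. Put $\lambda=(1+q)/\theta'$, so that $\alpha-1-\lambda>q$. Constants $C$ depend only on $\alpha,\eta,\tau,\nu$.

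For a solution $x^*$, write
$$e_k=x_k-x^*,\qquad\zeta_k=z_k-x^*,\qquad v_k=x_k-x_{k-1},\qquad d_k=\beta_kv_k,$$
$$r_k=F(z_k)-y^\delta,\qquad g_k=\nabla L(z_k),\qquad s_k=\|F(x_k)-y^\delta\|.$$
Note that $\|g_k\|\le\|r_k\|$. Define the weights
$$t_k=k+\alpha-1,\qquad a_k=t_k(t_k-1),\qquad b_k=(k-1)(1+\beta_k).$$
The energy is $E_k=G_k+\lambda P_k$, where
$$G_k=a_ks_k^2+a_{k-1}\|v_k\|^2,\qquad P_k=(\alpha-1)\|e_k\|^2+(k-1)(\|e_k\|^2-\|e_{k-1}\|^2).$$

### 6.2 Bounded drift

**Lemma 6.1 (bounded drift).** If $x_k\in B$, then
$$C^{-1}E_k\le\|e_k\|^2+k^2\|v_k\|^2+k^2s_k^2\le CE_k.$$
In particular, $\|\zeta_k\|+k\|d_k\|\le C\sqrt{E_k}$. If also $z_k\in B$, then $t_k\|r_k\|\le C\sqrt{E_k}$.

*Proof.* Substituting $\|e_k\|^2-\|e_{k-1}\|^2=2\langle e_k,v_k\rangle-\|v_k\|^2$ gives
$$E_k=a_ks_k^2+\|\lambda e_k+(k-1)v_k\|^2+\lambda(\alpha-1-\lambda)\|e_k\|^2+\gamma_k\|v_k\|^2,\tag{4}$$
where $\gamma_k=(2\alpha-3-\lambda)(k-1)+(\alpha-1)(\alpha-2)\in[2,Ck]$. This proves the first claim. The others follow from $\zeta_k=e_k+d_k$ and $\|r_k\|\le s_k+\|v_k\|$. ∎

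### 6.3 One step progress

**Lemma 6.2 (one step progress).** Apply one step of (1) to arbitrary $x_{k-1},x_k$. Suppose that $x_k,z_k,x_{k+1}\in B$, that $\|r_k\|\ge\tau\delta$, and that
$$\varepsilon_k:=Mt_k\|r_k\|\le\varepsilon_0:=\min\Big\{\alpha-1-\lambda-q,\ \frac{\lambda(\theta-\theta')}{1+\lambda}\Big\}.$$
Then, for every solution $x^*$,
$$E_{k+1}+2qt_ks_{k+1}^2+qb_k\|v_k\|^2+\lambda(\theta-\theta')t_k\|r_k\|^2\le E_k.\tag{5}$$

*Proof.* **Bounding $G_{k+1}-G_k$.** Lemma 4.2 at $z_k$, with $u=x_{k+1}$ and with $u=x_k$, gives
$$s_{k+1}^2\le\|r_k\|^2-\|g_k\|^2+M\|r_k\|^3,\tag{6}$$
$$\|r_k\|^2-2\langle g_k,d_k\rangle\le s_k^2+M\|r_k\|\|d_k\|^2.$$
Since $v_{k+1}=d_k-g_k$, these imply
$$s_{k+1}^2+\|v_{k+1}\|^2\le s_k^2+\|d_k\|^2+M\|r_k\|(\|r_k\|^2+\|d_k\|^2).\tag{7}$$
The weights satisfy $a_{k+1}-a_k=2t_k$ and $t_k\beta_k^2\le b_k$. Substituting $k-1=t_k-\alpha$ also shows that
$$a_{k-1}-a_k\beta_k^2-(\alpha-1)b_k=\frac{(\alpha-2)\big((2\alpha-1)t_k-\alpha^2\big)}{t_k}\ge0,$$
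where the last step follows from $t_k\ge\alpha$. Multiplying (7) by $a_k$, we obtain
$$G_{k+1}-G_k\le2t_ks_{k+1}^2-(\alpha-1)b_k\|v_k\|^2+\varepsilon_k\big(t_k\|r_k\|^2+b_k\|v_k\|^2\big).\tag{8}$$

**Bounding $P_{k+1}-P_k$.** We have $e_{k+1}=\zeta_k-g_k$ and
$$\|\zeta_k\|^2=(1+\beta_k)\|e_k\|^2-\beta_k\|e_{k-1}\|^2+\beta_k(1+\beta_k)\|v_k\|^2.$$
Therefore
$$\begin{aligned}
P_{k+1}-P_k&=b_k\|v_k\|^2+t_k\big(\|g_k\|^2-2\langle g_k,\zeta_k\rangle\big)\\
&\le b_k\|v_k\|^2+2\theta't_k(\|g_k\|^2-\|r_k\|^2)-2(\theta-\theta')t_k\|r_k\|^2\\
&\le b_k\|v_k\|^2-2\theta't_ks_{k+1}^2-\big(2(\theta-\theta')-\varepsilon_k\big)t_k\|r_k\|^2,
\end{aligned}$$
where the second step follows from Lemma 4.1 and $2\theta'>1$, and the third from (6) and $2\theta'\le t_k$.

**Putting together.** Add $\lambda$ times this inequality to (8). Then use $\lambda\theta'=1+q$ and $\varepsilon_k\le\varepsilon_0$. ∎

**Lemma 6.3 (scalar case).** Let $\mu\in[0,1]$. Suppose a real sequence satisfies $x_{k+1}=(1-\mu)z_k$ for $k\ge j\ge1$, with $z_k$ as in (1). Then, for $k\ge j$,
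$$(1+k\sqrt\mu)|z_k|\le C\big((1+j\sqrt\mu)|x_j|+j|x_j-x_{j-1}|\big).$$

*Proof.* Take $F(x)=\sqrt\mu\,x$ on $\mathbb R$, with $x^*=y=\delta=M=0$. Lemma 6.2 gives $E_k\le E_j$. Apply Lemma 6.1 at both indices. ∎

### 6.4 Proof of Theorem 4.3

**Staying in the ball.** Take $x^*=x^\dagger$. If $k_*>1$, then $\|r_1\|\le R+\delta\le R+\|r_1\|/2$. Since $v_1=0$, this gives $E_1\le CR^2$.

Suppose that $x_k\in B$ and $E_k\le E_1$. For small $c$, Lemma 6.1 shows that $z_k\in B$ and
$$\|\zeta_k\|+t_k\|r_k\|\le CR.\tag{9}$$
If $k<k_*$, it follows for small $c$ that $x_{k+1}\in B$ and $\varepsilon_k\le CMR\le\varepsilon_0$. Lemma 6.2 gives $E_{k+1}\le E_k$, which continues the induction.

The hypotheses of Lemma 6.2 do not involve $x^*$. Hence (5) holds for all $k<k_*$ and every solution. For $\delta>0$ and $k<k_*$, (9) gives $k\tau\delta\le CR$, which proves part 2.

**Exact data.** Summing (5) gives
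$$\sum_k k\,(s_k^2+\|v_k\|^2+\|r_k\|^2)<\infty.\tag{10}$$
By (8), the positive increments of $G_k\ge0$ are summable, so $G_k$ converges. By (10), $\sum_kG_k/k<\infty$, so its limit is zero. Thus $ks_k$, $k\|v_k\|$ and $k\|r_k\|$ tend to zero. Since $E_k$ converges, (4) shows that $\|e_k\|$ converges, and so does $\|\zeta_k\|$.

For convergence in norm, we adapt the minimal-residual argument of [HNS95]. The vectors $m_k=(\alpha-1)e_k+(k-1)v_k$ satisfy
$$m_{k+1}-m_k=-t_kg_k,\qquad m_k-(\alpha-1)\zeta_k\to0.$$
Given $i\le j$, choose $l\in[i,j]$ minimizing $\|r_l\|$. For $k\in[i,j]$,
$$\begin{aligned}
|\langle g_k,\zeta_l\rangle|&\le\|r_k\|\big(\|F'(z_k)(z_l-z_k)\|+\|F'(z_k)(z_k-x^\dagger)\|\big)\\
&\le\tfrac32\|r_k\|(\|r_l-r_k\|+\|r_k\|)\le\tfrac92\|r_k\|^2,
\end{aligned}$$
where the second step follows from (2). For $n\in\{i,j\}$, we conclude that
$$|\langle m_n-m_l,\zeta_l\rangle|\le\tfrac92\sum_{k\ge i}t_k\|r_k\|^2.$$
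By (10), $\langle\zeta_n-\zeta_l,\zeta_l\rangle\to0$ as $i\to\infty$, uniformly in $j$. Hence
$$\|\zeta_n-\zeta_l\|^2=\|\zeta_n\|^2-\|\zeta_l\|^2-2\langle\zeta_n-\zeta_l,\zeta_l\rangle\to0.$$
So $z_k$ is Cauchy. Its limit $\bar x$ lies in $B$ by (9), is a solution, and is also the limit of $x_k$. This proves part 1.

**Noisy data.** Now take $x^*=\bar x$, and mark noisy quantities by a superscript $\delta$. By Lemma 6.1, the exact-data energy satisfies $E_k\to0$. For fixed $k$, continuity of $F$ and $F'$ gives $z_k^\delta\to z_k$ and $E_k^\delta\to E_k$ along any sequence of data with $\delta\to0$ and $k_*\ge k$.

After passing to a subsequence, either $k_*$ is a constant $k$ or $k_*\to\infty$. In the first case, $\delta k_*\to0$ and the outputs converge to $z_k$, which is a solution by the stopping rule. In the second case, (5) gives
$$\limsup E^\delta_{k_*}\le\limsup E^\delta_{k_*-1}\le E_k\qquad\text{for every }k.$$
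Both upper limits are therefore zero. Lemma 6.1 shows that the outputs converge to $\bar x$, and that $(k_*-1)\tau\delta\le C(E^\delta_{k_*-1})^{1/2}\to0$. This proves part 3 and the assertion about $\bar x$.

Under the kernel conditions, all iterates lie in $x^\dagger+(\ker F'(x^\dagger))^\perp$. By (2), all solutions lie in $x^\dagger+\ker F'(x^\dagger)$. Every limit is therefore $x^\dagger$. ∎

### 6.5 Proof of Theorem 4.4

Take $x^*=x^\dagger$ and fix $p\in(4\nu,2q)$. We first show that decay of the error implies decay of the energy.

**Lemma 6.4.** For $k\le k_*$,
$$k^pE_k\le C\Big(E_1+\sum_{j<k}j^{p-1}\|\zeta_j\|^2\Big).$$

*Proof.* Choose $\epsilon>0$ with $p(1+\epsilon)<2q$. Substitute $e_j=\zeta_j-\beta_jv_j$ in (4) and use Young's inequality to get
$$E_j\le(1+\epsilon+C/j)\,j^2(s_j^2+\|v_j\|^2)+C\|\zeta_j\|^2.$$
We have $j^p-(j-1)^p\sim pj^{p-1}$, $t_{j-1}\sim j$ and $b_j\sim2j$. So there is a constant $j_0$ such that, for $j\ge j_0$,
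$$(j^p-(j-1)^p)E_j\le2q(j-1)^pt_{j-1}s_j^2+qj^pb_j\|v_j\|^2+Cj^{p-1}\|\zeta_j\|^2.$$
Put $W_j=(j-1)^p(E_j+2qt_{j-1}s_j^2)$. For $j_0\le j<k_*$, (5) gives
$$W_{j+1}\le j^p(E_j-qb_j\|v_j\|^2)\le W_j+Cj^{p-1}\|\zeta_j\|^2.$$
Since $W_j\le CE_1$ for $j\le\min\{j_0,k_*\}$, summation proves the lemma. ∎

**Linearizing.** Write $g_k=A^*(A\zeta_k+\xi_k)$, where
$$\xi_k=(Q_{z_k}^*-I)r_k+(F(z_k)-y-A\zeta_k)+(y-y^\delta).$$
The middle term equals $\int_0^1(Q_{x^\dagger+s\zeta_k}-I)A\zeta_k\,ds$. For $k<k_*$, (2) gives $\|A\zeta_k\|\le\frac94\|r_k\|$. Thus
$$\|\xi_k\|\le\delta+3M\|r_k\|\|\zeta_k\|.\tag{11}$$

In the scalar recurrence of Lemma 6.3, let $\varphi_k(\mu)$ be the value of $z_k$ when $x_0=x_1=1$. Let $\varphi_{k,j}(\mu)$ be its value when the recurrence starts from $x_j=0$, $x_{j+1}=1$. These are polynomials in $\mu$, and superposition gives
$$\zeta_k=\varphi_k(A^*A)(A^*A)^\nu w-A^*\sum_{j<k}\varphi_{k,j}(AA^*)\xi_j.\tag{12}$$
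By Lemma 6.3, for $\mu\in[0,1]$,
$$(1+k\sqrt\mu)|\varphi_k(\mu)|\le C,\qquad(1+k\sqrt\mu)|\varphi_{k,j}(\mu)|\le Cj.\tag{13}$$

**Bounding the error.** Let $\delta\le1$, $K=\lceil\delta^{-1/(2\nu+1)}\rceil$ and $n=\min\{k_*,K\}$. Implied constants below are independent of $k$, $\delta$ and $y^\delta$. For $k\le n$ we have $k\delta\le4k^{-2\nu}$. So (11)–(13) and the spectral theorem give
$$\|\zeta_k\|\le C(1+\|w\|)k^{-2\nu}+\frac{CM}k\sum_{j<k}j\|r_j\|\|\zeta_j\|.\tag{14}$$
We claim that, if $k_*>1$,
$$E_k=O(k^{-4\nu})\quad(k\le n),\qquad\sum_{j<n}j\|r_j\|\|\zeta_j\|=O(K^{1-2\nu}).\tag{15}$$

Let $\nu'=\nu$ if $\nu<1/2$, and $\nu'=1/3$ otherwise. By (9) and (14), the number $Z=\max_{k\le n}k^{2\nu'}\|\zeta_k\|$ satisfies
$$Z\le C(1+\|w\|)+\frac{CMR}{1-2\nu'}Z.$$
For small $c$ this gives $Z=O(1)$, and Lemma 6.4 gives $E_k=O(k^{-4\nu'})$. Together with (9), this proves (15) for $\nu<1/2$.

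For $\nu=1/2$, Lemma 6.1 bounds the sum in (15) by $C\sum_{j<n}E_j=O(1)$. Then (14) gives $\|\zeta_k\|=O(1/k)$, and a second use of Lemma 6.4 proves (15).

**The case $k_*>K$.** By Lemma 6.1 and (5),
$$\|\zeta_{k_*}\|+(k_*-1)\tau\delta\le C\sqrt{E_K}=O(K^{-2\nu}).$$
This gives both assertions of the theorem.

**The case $k_*\le K$.** Only the error bound remains. By (11)–(13) and (15), the vector $\zeta=\zeta_{k_*}$ has the form
$$\zeta=(A^*A)^\nu w'+A^*w'',\qquad\|w'\|=O(1),\qquad\|w''\|=O(K^{1-2\nu}).$$
This also holds for $k_*=1$, with $w''=0$. The stopping rule and (2) give $\|A\zeta\|=O(\delta)$. Hence
$$\|\zeta\|^2\le\|w'\|\|A\zeta\|^{2\nu}\|\zeta\|^{1-2\nu}+\|w''\|\|A\zeta\|=O\big(\delta^{2\nu}\|\zeta\|^{1-2\nu}+\delta^{4\nu/(2\nu+1)}\big),$$
where the first step uses the interpolation inequality for $(A^*A)^\nu$. It follows that $\|\zeta\|=O(\delta^{2\nu/(2\nu+1)})$. ∎

### 6.6 Proof of Corollary 4.5

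Assumption (A3) and the range condition are immediate. Integrating along a segment in $B$ gives
$$\|F(u)-F(x)-F'(x)(u-x)\|\le M\rho\|F'(x)(u-x)\|.$$
For small $\rho$, (A2) therefore holds with $\eta=M\rho/(1-M\rho)$. As $\rho\to0$, we have $\theta\to1-1/\tau>1/2$ and $1+1/\theta\to(2\tau-1)/(\tau-1)$. Apply the two theorems on a sufficiently small ball. ∎

## 7 Supplementary Proofs for Section 4

This section proves Theorem 4.6. We first find small relative perturbations of a linear problem that produce a large error together with a small residual. We then realize them as derivatives of one operator.

### 7.1 The initial phase

**Lemma 7.1.** Let $x_{k+1}=(1-\mu)z_k$, with $x_0=x_1=1$, $\mu=n^{-2}$ and $n\ge2$. For $k\le n$,
$$\tfrac13\le z_k\le x_k\le1,\qquad0\le x_{k-1}-x_k\le\mu(k-1).$$
For $2\le k\le n$, we also have $z_{k-1}-z_k\ge\mu k/(3(\alpha+1))$.

*Proof.* The differences $w_k=x_{k-1}-x_k$ satisfy $w_1=0$ and $w_{k+1}=\beta_kw_k+\mu z_k$. Suppose that
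$$\frac{\mu(j-1)}{3(\alpha+1)}\le w_j\le\mu(j-1)\qquad(j\le k),$$
where $k\le n$. Then $1\ge x_k\ge z_k\ge1-\mu(k-1)(k+2)/2\ge1/3$. Since $\beta_k(k-1)\ge k-1-\alpha$, the same bounds follow for $j=k+1$. Finally, $z_{k-1}-z_k=w_{k+1}/(1-\mu)$. ∎

Taking $n=N$, the pairs $(x_N,N(x_N-x_{N-1}))$ lie in $[1/3,1]\times[-1,0]$. Fix an infinite set $\mathcal N$ of integers along which they converge to a limit $(u_1,u_1')$.

### 7.2 An unstable trajectory

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and fix $\epsilon\in(0,1)$.

**Lemma 7.2.** There is $\sigma\in(0,1/3]$ with the following property. For every $H>0$, there exist

- integers $1<T<T_1$ and a matrix $D=\operatorname{diag}(1,1,\kappa)$ with $0<\kappa\le1$,
- real $3\times3$ matrices $S(t)$ with $\|S(t)\|\le2\epsilon$, smooth on $[1,T]$ and zero for $t>T$,

such that the solution $X=(U,V)$ of
$$\ddot X+\frac\alpha t\dot X=-D(I+S(t))DX,\qquad X(1)=(u_1,0),\quad\dot X(1)=(u_1',0)\tag{16}$$
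satisfies
$$|U|\ge\sigma\ \text{ on }[1,T],\qquad\|X\|>H\ \text{ on }[T,T_1],\qquad\|DX(T_1)\|\le\sigma/8.$$

*Proof.* **Growth.** Let $U_0$ solve $\ddot U_0+\frac\alpha t\dot U_0+(1+i\epsilon)U_0=0$ with the real initial data $(u_1,u_1')$. Differentiation shows that
$$-t^\alpha\operatorname{Im}(\overline{U_0}\dot U_0)=\epsilon\int_1^ts^\alpha|U_0(s)|^2\,ds.$$
Thus $U_0$ never vanishes, and $(U_0,\dot U_0)$ does not decay exponentially.

The function $t^{(\alpha-1)/2}U_0(t)$ is a linear combination of the two Hankel functions of order $(\alpha-1)/2$ at $t\sqrt{1+i\epsilon}$. One decays exponentially and the other grows exponentially [DLMF, §10.17]. The growing one must be present, so for large $t$
$$|U_0(t)|\asymp|\dot U_0(t)|\asymp t^{-\alpha/2}e^{\gamma t},\qquad\gamma=\operatorname{Im}\sqrt{1+i\epsilon}>0.$$
Put $\sigma=\min\{1/3,\inf_{t\ge1}|U_0(t)|\}>0$.

For a large integer $T$, let $\Xi=|U_0(T)|$, $\kappa=\Xi^{-5/6}$ and $T_1=\lceil\Xi^{3/4}\rceil$. On $[1,T]$ define
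$$S(t)(u,v)=\Big(i\epsilon u,\ -\epsilon\operatorname{Re}\big(u\overline{U_0(t)}\big)/|U_0(t)|\Big).$$
Then $U=U_0$ on $[1,T]$. All estimates below are for $T\to\infty$, when $\Xi$ grows exponentially.

**Decay of $U$.** For $t>T$, the function $\psi=t^{\alpha/2}U$ solves $\ddot\psi+\psi=\frac{\alpha(\alpha-2)}{4t^2}\psi$. Gronwall's inequality bounds $|\psi|^2+|\dot\psi|^2$ by a constant times its value at $T$. Since $\alpha\ge3$,
$$|U(T_1)|=O\big(\Xi(T/T_1)^{3/2}\big)=O(T^{3/2}\Xi^{-1/8})\to0.$$

**Displacement of $V$.** Variation of constants gives
$$V(t)=\int_1^t\Gamma(t,s)\big(\epsilon\kappa|U_0(s)|\mathbf 1_{s\le T}-\kappa^2V(s)\big)\,ds,$$
where $\Gamma(t,s)=\int_s^t(s/u)^\alpha du\in[0,s]$. Since $\kappa^2T_1^2=O(\Xi^{-1/6})$, this implies $\sup_{[1,T_1]}|V|=O(T^2\Xi^{1/6})$. In particular, $\kappa V(T_1)\to0$, and the term containing $\kappa^2V$ contributes $O(T^2)$ to the integral.

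For $t\in[T,T_1]$, the other term is nonnegative, and its part over $s\in[T-2,T-1]$ is $\Omega(\kappa\Xi)=\Omega(\Xi^{1/6})$. Hence $\min_{[T,T_1]}V\to\infty$. A sufficiently large $T$ proves the lemma. ∎

### 7.3 One block

Fix a smooth $\chi:\mathbb R^4\to[0,1]$ that is supported in the open unit ball and equals one near $0$. Choose $\epsilon$ so that $2\epsilon(1+\|\nabla\chi\|_\infty)\le\eta/3$.

**Lemma 7.3.** Let $a\in(0,1]$ and $H>0$, and take $T,T_1$ from Lemma 7.2. For all large $N\in\mathcal N$, there is a smooth $f:\mathbb R^4\to\mathbb R^4$ that vanishes only at $0$, satisfies (A1) and (A2), and whose derivative has modulus $\omega$. With $\ell=a\sigma/(2N)$, its exact-data iterates from $a(1,0,0,1)$ satisfy:

1. $\|f(z_k)\|>\ell$ for $k\le TN$.
2. $\|z_k\|\ge aH$ for $TN\le k\le T_1N$.
3. $\|f(z_{T_1N})\|\le2\ell/3$.
4. $\|f(z_k)\|\le2/N$ for $k\le N$, and $f(z_k)\to0$ geometrically as $k\to\infty$.

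*Proof.* **A reference sequence.** For an integer $T_2$ chosen below, put
$$A=N^{-1}\operatorname{diag}(1,1,\kappa,1/T_2).$$
Let $S_k=S(k/N)\oplus0$ for $N\le k<TN$, and $S_k=0$ otherwise. Starting from $a(1,0,0,1)$, with $z_k$ as in (1), define
$$x_{k+1}=z_k-A(I+S_k)Az_k.\tag{17}$$

Let $X_k$ consist of the first three coordinates of $x_k/a$. For $k\ge N$, we have $\beta_k=1-\alpha/k+O(N^{-2})$. The update matrix for $(X_k,N(X_k-X_{k-1}))$ therefore differs by $O(N^{-2})$ from that of Euler's method for (16) with step $1/N$. The initial values converge along $\mathcal N$. Applying the convergence of Euler's method on $[1,T]$ and on $[T,T_1]$, these pairs approach $(X,\dot X)(k/N)$ uniformly for $N\le k\le T_1N$.

Let $U_k\in\mathbb C$ consist of the first two coordinates of $z_k/a$. Lemmas 7.1 and 7.2 give $|U_k|>\sigma/2$ for $k\le TN$ and large $N$. Lemma 6.3, with $j=TN$ and $\mu=N^{-2}$, gives $|U_k|\le C_1N/k$ for $k\ge TN$. Here $C_1$ is independent of $N$ and $T_2$. Fix
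$$T_2\ge\max\{T_1,\ 8/\sigma,\ 4C_1/\sigma\}.$$

By Lemma 7.1, the fourth coordinate of $z_k$ lies in $[0,a]$ for $k\le T_2N$. Lemmas 7.1 and 7.2 now give all four inequalities in the statement, with $Az_k$ in place of $f(z_k)$. After step $TN$, each coordinate obeys a scalar recurrence with some $\mu\in(0,1)$. Its update matrices converge to a matrix of spectral radius $\sqrt{1-\mu}<1$, which gives geometric decay.

**Separating the iterates.** Put $p_k=Az_k$ and
$$h=\frac{a}{6(\alpha+1)T_2^3N^2}.$$
Fix $N\le k<TN$ and $j\ne k$. If $j\le T_2N$, Lemma 7.1 applied to the fourth coordinate gives $\|p_j-p_k\|\ge2h$. If $j>T_2N$, then $|U_j|\le\sigma/4$, so $\|p_j-p_k\|\ge a\sigma/(4N)\ge2h$ for large $N$. Likewise $\|p_k\|\ge2h$.

**Building the operator.** Define
$$\Phi(p)=\sum_{k=N}^{TN-1}\chi\Big(\frac{p-p_k}h\Big)S_k^\top(p-p_k),\qquad f(x)=Ax+\Phi(Ax).$$
The summands have disjoint supports. We have $f(0)=0$ and, for every $k$,
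$$f(z_k)=Az_k,\qquad f'(z_k)^*=A(I+S_k).$$
Thus Nesterov's method for $f$ produces exactly the sequence (17).

The choice of $\epsilon$ gives $\|\Phi'\|\le\eta/3$. Consequently, $\|f'\|\le2/N$ and
$$\|f(u)-f(x)\|\ge\tfrac23\|A(u-x)\|,$$
$$\|f(u)-f(x)-f'(x)(u-x)\|\le\tfrac{2\eta}3\|A(u-x)\|.$$
This proves (A1), (A2) and uniqueness of the zero.

Finally, $\Phi'$ is $O(1/h)$-Lipschitz, and $\|A\|^2/h$ is independent of $N$. Hence
$$\|f'(u)-f'(x)\|\le\min\{1/N,\ \Lambda\|u-x\|\}$$
for some $\Lambda>0$ independent of $N$. Choose $t_*>0$ such that $\omega(t)\ge\Lambda t$ for $t\le t_*$. Once $1/N\le\Lambda t_*$, the right side is at most $\omega(\|u-x\|)$. ∎

### 7.4 Proof of Theorem 4.6

For $j\ge1$, take a block $f_j$ from Lemma 7.3 with $a=2^{-j}$ and $H=j2^j$. Denote its parameters by $N_j,\ell_j,T^{(j)},T_1^{(j)}$, and put $n_j=T_1^{(j)}N_j$. Choose the $N_j$ inductively, so large that:

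- at step $n_j$, the residual norms of the blocks $i<j$ sum to at most $\ell_j/6$;
- $N_j\ge n_i$ and $2/N_j\le2^{-j}\ell_i/6$ for every $i<j$.

The first requirement can be met because the earlier residuals decay geometrically, while $\ell_j$ is proportional to $1/N_j$.

Let $F=\bigoplus_jf_j$ on $\ell^2(\mathbb R^4)$. The common modulus $\omega$ makes $F$ Fréchet differentiable with derivative $\bigoplus_jf_j'$. The modulus, (A1), (A2) and uniqueness of the zero all pass to the direct sum.

Start the blocks $j\ge J$ at $2^{-j}(1,0,0,1)$ and the others at zero. This starting point tends to $0$ as $J\to\infty$, and the blocks evolve independently.

For $j\ge J$, take $\delta=\ell_j/\tau$ and $y^\delta=0$. Property 1 of Lemma 7.3 gives $k_*>T^{(j)}N_j$. By properties 3 and 4 and the choice of the $N_i$, the full residual at step $n_j$ is at most
$$\tfrac23\ell_j+\tfrac16\ell_j+\tfrac16\ell_j=\tau\delta.$$
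Hence $k_*\le n_j$, and property 2 gives $\|z_{k_*}\|\ge j$. These outputs are also exact-data iterates, which proves both claims. ∎

## 8 Discussion and Conclusion

The tangential cone condition is enough for Landweber iteration, but not for Nesterov's method. A Lipschitz derivative restores convergence, regularization and optimal error rates, with the square root of Landweber's iteration bounds. The reason is that the cost of drift carries a factor $L^{1/2}$, which decays as fast as the damping $\alpha/k$. Among moduli of continuity for the derivative, Lipschitz is the exact threshold.

The positive results are local, and we have not optimized the admissible initial distance. The rates require $\nu\le1/2$ and the range condition. Extensions to Banach spaces, convex penalties and Kaczmarz-type sweeps are not addressed here.
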